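\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathsf{A}}
\newcommand{\bC}{\mathsf{C}}
\newcommand{\bG}{\mathsf{G}}
\newcommand{\bT}{\mathsf{T}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Below}{\mathrm{BELOW}}
\newcommand{\NSPACE}{\mathrm{NSPACE}}
\newcommand{\E}{\mathbb{E}}

\title{On the Exact Capacity of an Abstracted Nanopore Channel:\\
PSPACE-Completeness and Tight Degree Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In DNA storage, a nanopore sequencer reads a strand through a sliding window of $k$ bases. Hulett, Chandak and Wootters modeled it by a balanced table that sends each of the $4^k$ windows to one of $b$ current levels. They computed the capacity from an automaton with $2^{4^{k-1}}$ states, and left open whether the structure of the channel allows anything more efficient. We prove lower bounds for every fixed power of two $b\ge 2$. Deciding whether the capacity $C_f$ of a balanced table $f$ is below one bit per base is PSPACE-complete, and cannot be done in space $o(4^k)$. In the worst case, the algebraic degree of $2^{C_f}$ is $2^{\Theta(4^k)}$, so the size of their automaton is optimal, up to the constant in the exponent, among all transfer matrix methods. For $b=2$, the shortest sequence of levels that no strand produces can have length $2^{\Theta(4^k)}$. These results come from a simulation of computations on $\Omega(4^k)$ tape cells by exactly balanced tables.
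\end{abstract}

\section{Introduction}

A DNA storage system writes data into synthetic strands and recovers it with a sequencer. In a \emph{nanopore sequencer}, the strand moves through a pore that holds $k$ bases, and the device reports a current that depends on all of them. Different strands can give the same sequence of currents, so even a noiseless device limits how much can be stored.

Hulett, Chandak and Wootters~\cite{HCW} isolated this effect in a deterministic model. The channel is a table $f$ that assigns one of $b$ levels to each $k$-mer, and its capacity $C_f$ is the growth rate of the number of possible readouts. They concentrated on \emph{balanced} tables, which use all levels equally often. Their Algorithm~1 computes $C_f$ exactly. It regards the labeled de Bruijn graph as a nondeterministic finite automaton (NFA), applies the subset construction, and extracts $C_f$ from a transfer matrix of order about $2^{4^{k-1}}$.

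Is this cost necessary? In \cite[Section 3.1]{HCW} the authors suggest that the problem may be hard, since for $b\in\{2,4\}$ testing $C_f=\log b$ amounts to testing whether their NFA is universal. They also note that these NFAs are highly structured, which an algorithm might exploit. Indeed, the graph is fixed, each edge has exactly one label, and every state is both initial and accepting. For $b=4$, this structure is enough to make universality easy (see Section~\ref{sec:related}).

In this work, we show that in the worst case the structure does not help with computing the capacity. Our lower bounds have the same dependence on the table size $4^k$ as the subset construction, up to constant factors in the exponent.

\textbf{Contributions.} Fix $b\in\{2,4,8,\dots\}$; these are the only values $b\geq 2$ for which balanced tables exist. All constants may depend on $b$.
\begin{enumerate}
\item In Sections~\ref{sec:sim} and~\ref{sec:balance}, we encode a Turing machine computation on $m$ tape cells in an exactly balanced table with only $O(m)$ entries.

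\item In Section~\ref{sec:degree}, we construct, for every large $k$, a balanced table with
\[ 0<1-C_f\le 2^{-2^{\Omega(4^k)}} \]
for which $2^{C_f}$ has algebraic degree $2^{\Omega(4^k)}$. Hence every rational matrix with eigenvalue $2^{C_f}$ has order $2^{\Omega(4^k)}$. For $b=2$, this channel misses some readout, but the shortest one has length $2^{\Omega(4^k)}$. All three bounds are optimal up to the constants in $\Omega(\cdot)$.

\item In Section~\ref{sec:hard}, we show that deciding whether a balanced table has $C_f<1$ is PSPACE-complete. For $b=2$ this settles the universality question of~\cite{HCW}. Unconditionally, the problem cannot be solved in space $o(4^k)$. It cannot be solved in time $2^{o(4^k)}$ unless every language in $\NSPACE(m)$ can be decided in time $2^{o(m)}$.
\end{enumerate}
These are asymptotic, worst-case statements with large constants. They say nothing about a particular small window such as $k=6$, and they do not rule out efficient approximation to a modest accuracy.

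\subsection{Related Work}\label{sec:related}

Mao, Diggavi and Kannan~\cite{MDK} gave capacity bounds for a stochastic model of the sequencer. More recent work treats achievable rates for noisy nanopore channels~\cite{RW,MV} and codes for adversarial ones~\cite{XC}. We are not aware of an earlier lower bound on the cost of computing the capacity in the noiseless model of~\cite{HCW}.

The closest hardness result is that of Kao, Rampersad and Shallit~\cite{KRS}, who proved that universality is PSPACE-complete for binary NFAs in which all states are initial and accepting. Cai and Frongillo~\cite{CF} proved related results for deterministic presentations of sofic shifts. In those reductions the graph is chosen freely. We may only label a given graph, and we cannot delete any of its edges. We use the classical idea of Meyer and Stockmeyer~\cite{MS} that an NFA can guess the location of an error in the transcript of a computation, and, as in~\cite{KRS}, we use a letter that restarts the simulation. The new steps are the embedding in a de Bruijn graph with constant overhead, and the exact balancing.

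For $b=4$ the channel is a one-dimensional cellular automaton, and the use of the subset construction in that setting goes back to Wolfram~\cite{Wolfram}. Universality is then surjectivity, which is decidable~\cite{AP} in time polynomial in the table size~\cite{Sutner91}. Moreover, Kari, Vanier and Zeume~\cite{KVZ} showed that a shortest missing word has polynomial length. Our results show that the second fact fails for $b=2$, and that the first fails too unless $\mathrm{P}=\mathrm{PSPACE}$. They also show that for $b=4$ it is hard to compare $C_f$ with $1$, although it is easy to compare it with $2$. Finally, Sutner~\cite{Sutner97} gave binary cellular automata, with unbalanced rules, whose minimal deterministic automata are exponentially large. Such a bound does not by itself show that the capacity is hard to compute, or that no smaller matrix has the same spectral radius.

\section{The Model and Upper Bounds}\label{sec:model}

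Let $\Sigma=\{\bA,\bC,\bG,\bT\}$. Logarithms are in base two, a \emph{factor} is a contiguous subword, and $x_{[t,t']}$ denotes $x_t\cdots x_{t'}$.

\begin{definition}[Abstract Nanopore Channel~\cite{HCW}]
Let $f:\Sigma^k\to\{0,\dots,b-1\}$. The set of \emph{readouts} of length $m$ is
\[ \mathcal{L}_f(m)=\{\,f(x_{[1,k]})\,f(x_{[2,k+1]})\cdots f(x_{[m,m+k-1]}) : x\in\Sigma^{m+k-1}\}, \]
and the \emph{capacity} is $C_f=\lim_{m\to\infty}\frac1m\log|\mathcal{L}_f(m)|$. The mapping $f$ is \emph{balanced} if every level has $4^k/b$ preimages.
\end{definition}

An algorithm receives $f$ as a read-only table with $N=4^k$ entries, and ``space'' means work space. We first record the bounds that follow from the subset construction. These are the bounds that we will match.

\begin{lemma}\label{lem:upper}
For every mapping $f$, the following hold.
\begin{enumerate}
\item The number $2^{C_f}$ is the spectral radius of a nonnegative integer matrix $B_f$ of order less than $2^{N/4}$. In particular, it is an algebraic integer of some degree $d(f)<2^{N/4}$.
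\item If $C_f\ne1$, then $|1-C_f|\ge 6^{-d(f)}$.
\item If some word over $\{0,\dots,b-1\}$ is not a readout, then there is such a word of length less than $2^{N/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the NFA of~\cite{HCW}, whose states are the $(k-1)$-mers and whose edges are the $k$-mers, labeled by $f$. Let $B_f$ count the transitions of its subset automaton between nonempty subsets. The sum of a row of $B_f^m$ is the number of words of length $m$ that can be read from the corresponding subset. The largest row sum is therefore $|\mathcal{L}_f(m)|$, and Gelfand's formula gives the first item.

The second item is Liouville's argument. Put $\beta=2^{C_f}\in[1,4]$. The conjugates of $\beta$ are eigenvalues of $B_f$, so they have modulus at most $4$. If $\beta\neq2$, its minimal polynomial takes a nonzero integer value at $2$. Hence
\[ 1\le|2-\beta|\,6^{d(f)-1}\le 3\,|1-C_f|\,6^{d(f)-1}. \]

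For the third item, a shortest missing word leads from the full subset to the empty subset without repeating a subset.
\end{proof}

We will also need to know how much capacity a single missing word costs. For an infinite set $Y$ of binary words that is closed under taking factors, let $h(Y)=\lim_m\frac1m\log|Y\cap\{0,1\}^m|$. The first bound below is the argument of \cite[Lemma 3]{HCW}.

\begin{lemma}\label{lem:oneword}
Let $z$ be a binary word of length $\ell\ge8$. If $z\notin Y$, then $h(Y)\le1-2^{-\ell}/\ell$. If $Y$ contains every binary word that does not have $z$ as a factor, then $h(Y)\ge 1-2^{2-\lfloor\ell/2\rfloor}$.
\end{lemma}
\begin{proof}
In the first case, cutting words into blocks of length $\ell$ gives $h(Y)\le\frac1\ell\log(2^\ell-1)\le1-2^{-\ell}/\ell$.

In the second case, let $a=\lfloor\ell/2\rfloor$. At most $a+2$ blocks of length $a$ are factors of $z$. A concatenation of the other blocks avoids $z$, because an occurrence of $z$ would cover a whole block. Thus $h(Y)\ge\frac1a\log(2^a-a-2)\ge1-2^{2-a}$, where we used $\log(1-\xi)\ge-2\xi$ for $0\le\xi\le1/2$.
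\end{proof}

\section{Simulating a Computation}\label{sec:sim}

In this section we turn a computation into a channel with two levels that is defined only on strands obeying some local rules. Section~\ref{sec:balance} extends it to all strands.

\subsection{Checkers}

Fix a finite alphabet $\Gamma$ with two distinguished letters $\#$ and $\$$, a finite set $Q$ with a distinguished state $q_0$, and one more state $\err\notin Q$.

\begin{definition}[Checker]
A \emph{checker} of length $L$ consists of \emph{layers} $E_1,\dots,E_L\subseteq Q\times\Gamma\times(Q\cup\{\err\})$ of transitions such that
\begin{enumerate}
\item[(C1)] the letter $\#$ occurs only in $E_1$, and
\item[(C2)] every transition with letter $\$$ ends in $\err$.
\end{enumerate}
A \emph{run} on $\gamma_1\cdots\gamma_r$, where $r\le L$, is a sequence $q_0,q_1,\dots,q_r$ with $(q_{i-1},\gamma_i,q_i)\in E_i$ for all $i$. A word is an \emph{error} if some run on it ends in $\err$. A \emph{candidate} is a word $\#u'\$$ with $u'\in(\Gamma\setminus\{\#,\$\})^*$. A \emph{solution} is a candidate none of whose factors is an error.
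\end{definition}

A \emph{linear bounded automaton} is a nondeterministic one-tape Turing machine that never leaves the cells of its input. We count the two endmarkers as part of the input, and we assume that the machine halts when it accepts. These machines recognize exactly the languages in $\NSPACE(m)$, where $m$ is the input length. The next lemma is the standard construction of~\cite{MS}, in the form that we need.

\begin{lemma}\label{lem:checker}
For every linear bounded automaton $M$ there are $\Gamma$ and $Q$ with the following property. From an input of length $m$ one can compute, in space $O(\log m)$, a checker of length $m+3$ whose solutions correspond bijectively to the accepting computations of $M$ on that input. A computation with $t$ steps corresponds to a solution of length $(t+1)(m+1)+2$.
\end{lemma}
\begin{proof}
Write a configuration as $m$ cell letters. The letter of the scanned cell also records the state and, unless that state is accepting, an applicable transition to be used next. With a separator $\diamond$, write a computation as
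\[ \#\,K_0\diamond K_1\diamond\cdots\diamond K_t\diamond\$. \]
A letter and its two neighbors determine the set of letters allowed $m+1$ places later. Here $\#$ counts as a separator, only a separator is allowed in the place following a separator by $m+1$, and no letter is allowed in the place following an accepting cell by $m+1$. Among words with no $\#$ after the first letter and no $\$$ before the last, declare the following to be errors:
\begin{enumerate}
\item $\#z\gamma$, where $|z|\le m$, the word $z$ is a prefix of $K\diamond$ for some initial configuration $K$, and $z\gamma$ is not;
\item $z_0z_1\cdots z_{m+2}$, where $z_{m+2}\neq\$$ and $z_{m+2}$ is not allowed by $z_0z_1z_2$;
\item $\gamma\$$ with $\gamma\ne\diamond$, and $z\diamond\$$ where $z$ consists of $m$ cell letters, none of them accepting.
\end{enumerate}
A candidate avoids these words exactly when it starts with an initial configuration, follows the transitions of $M$, and ends just after an accepting configuration. Each kind of error can be recognized with a constant number of states per layer, subject to (C1) and (C2). The layer $E_i$ depends only on $i$, $m$ and one input symbol.
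\end{proof}

\subsection{A ``Partial'' Channel}\label{sec:partial}

We want a strand to be able to follow a run of a checker of length about $4^n$, with a window of only $n+O(1)$ bases. The window then has room for just one layer number, so it cannot compare an old number with a new one. We get around this by numbering the layers along a de Bruijn sequence. Each number is then a shifted copy of the previous one, and copying can be verified one base at a time. A window cannot tell where it is in such a copy. That information will come from the readout.

Identify $\Gamma$ with $\{1,\dots,g\}$, and put $D=\{\bC,\bG\}$. Choose a constant $s\ge g+2$ and distinct \emph{headers}
\[ \langle\gamma,q\rangle\in\bT D^{s-1}\qquad(\gamma\in\Gamma,\ q\in Q\cup\{\err\}) \]
whose second base is $\bG$ if $q=\err$ and $\bC$ otherwise. Fix a checker of length $L$ and an integer $n\ge2$ with $4^n>L$. Put $p=s+n$, define
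\[ \rho(\gamma)=0^\gamma1^{p-\gamma}, \]
and extend $\rho$ to words by concatenation.

Choose distinct \emph{addresses} $v_0,\dots,v_L\in\Sigma^n$ such that $v_0=\bC^n$, and $v_i$ is obtained from $v_{i-1}$ by deleting the last base and putting a base $a_i$ in front. The reversals of the successive $n$-mers of a de Bruijn sequence have this property. They can be computed in space $O(n)$, since the Lyndon words of lengths dividing $n$, listed in lexicographic order, form a de Bruijn sequence~\cite{FM}.

\begin{definition}
Let $x\in\Sigma^{\mathbb Z}$. A position $t$ is
\begin{itemize}
\item \emph{plain} if $x_{[t-p+1,t]}$ contains no $\bT$;
\item a \emph{copy} if $x_t=x_{t-p-1}$;
\item a \emph{mark} if $x_t=\bT$, $x_{t+1}\in D$, and $t+1$ is not a copy.
\end{itemize}
A mark $t$ is \emph{legal}, with letter $\gamma$, state $q$ and layer $i$, if $x_{[t,t+s-1]}=\langle\gamma,q\rangle$ and there is a transition $(q',\gamma,q)\in E_i$ such that the following hold.
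\begin{enumerate}
\item[(L1)] If $i=1$, then $q'=q_0$, and $x_{[t-p,t-1]}$ starts with $\bA$, ends with $v_0$, and contains no $\bT$. If $i\ge2$, then $x_{[t-p,t-1]}=\langle\gamma',q'\rangle v_{i-1}$ for some $\gamma'$.
\item[(L2)] If $q\ne\err$, then $x_{t+s}=a_i$ and $t+s+1$ is a copy.
\end{enumerate}
Such a mark \emph{covers} the positions $t,\dots,t+\gamma-1$. The \emph{level} $\lambda_t(x)$ is $0$ if $t$ is covered by a legal mark, or if $t$ is plain and $x_t=\bA$. Otherwise $\lambda_t(x)=1$.
\end{definition}

The letter, state and layer of a legal mark are determined by $x$. A plain position is never covered.

When a strand is not following a run, it spells out its levels, using $\bA$ for $0$ and a base of $D$ for $1$. This leaves room for a \emph{flag} $\varphi\in D$. The flag $\bC$ will mean that a candidate has begun and that no error has been found in it yet. Let
\[ W(\gamma,\varphi)=D\,\bA^\gamma\,\varphi\,D^{p-\gamma-1}, \]
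a set of words of length $p+1$. We say that $(\gamma,\varphi)$ \emph{forces} $\gamma'$ if either $\gamma=\gamma'=\#$, or $\varphi=\bC$ and $\gamma'\ne\#$. The \emph{forbidden words} are those in $W(\$,\bC)$, and those in $W(\gamma,\varphi)\bA^{\gamma'}\bG$ where $(\gamma,\varphi)$ forces $\gamma'$.

\begin{definition}[Rules]
We say that \emph{the rules hold at $t$} if all of the following are true.
\begin{enumerate}
\item[(R1)] If $t$ is a mark, then it is legal.
\item[(R2)] If $t$ is not plain, $t-1$ is a copy, and $[t-s,t]$ contains no mark, then $t$ is a copy.
\item[(R3)] If $t$ is plain and $x_{t-p}=\bT$, then $x_{t-p+1}=\bG$ and $x_{t-1}\ne\bA$.
\item[(R4)] No forbidden word starts at $t-p-1$.
\end{enumerate}
\end{definition}

Both $\lambda_t(x)$ and the rules at $t$ depend only on $x_{[t-p-s,\,t+s+1]}$, a window of $n+3s+2$ bases. The next two lemmas show that solutions are the only obstacle to producing a given sequence of levels, and that each solution really is an obstacle.

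\begin{lemma}\label{lem:produce}
Let $c$ be a binary word that has no factor $\rho(u)$ with $u$ a solution. Then there is $x\in\Sigma^{\mathbb Z}$ such that the rules hold everywhere and $c$ is a factor of $\lambda(x)$.
\end{lemma}
\begin{proof}
Extend $c$ to the bi-infinite sequence $\cdots111\,c\,000\cdots$, which we also call $c$. This creates no factor $\rho(u)$, since those words start with $0$ and end with $1$.

A \emph{round} with letter $\gamma$ is an interval $[t,t+p-1]$ such that $c_{[t-1,t+p-1]}=1\rho(\gamma)$. There are finitely many rounds, and they are pairwise disjoint. A \emph{segment} is a sequence of adjacent rounds whose letters spell $\#u$ for a candidate $u$. Such a word contains $\#\#$ only at its start and $\$$ only at its end, so distinct segments are disjoint. The candidate of a segment is not a solution. Choose an error $\gamma_1\cdots\gamma_r$ in it and a run $q_0,\dots,q_r=\err$, and call the corresponding $r$ rounds, and their positions, \emph{active}. Call the last of them \emph{final}. The first round of every segment is inactive.

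We define $x$ from left to right.
\begin{itemize}
\item At an inactive position, write $\bA$ if $c_t=0$ and $\bC$ if $c_t=1$, except that the first $1$ of each inactive round gets a flag. The flag of a round with letter $\gamma'$ is $\bC$ if the round directly follows an inactive round whose letter and flag force $\gamma'$. Otherwise it is $\bG$.
\item In the $i$th active round of a segment, for $i<r$, write $\langle\gamma_i,q_i\rangle v_i$.
\item In a final round, write $\langle\gamma_r,\err\rangle$, and fill the remaining $n$ positions with bases of $D$ so that none of these positions is a copy.
\end{itemize}
Every active round starts with $\bT$, and a final round has no other $\bT$. So the plain positions are exactly the inactive ones. An inactive round starts with $\bA$ and ends with $\bC^n=v_0$, because $\gamma+1\le s$. Hence, by the choice of addresses, the last $n-1$ positions of every nonfinal active round are copies.

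If $t$ starts an active round, then $x_{t+1}\in D$ and $x_{t-p}\in\{\bA,\bT\}$. Thus $t$ is a mark, and it is legal by construction. Every other $\bT$ lies in an address and is followed by a copy or by a $\bT$, so there are no other marks. This proves (R1) and $\lambda(x)=c$.

For (R2), a position $t$ that is not plain and has no mark in $[t-s,t]$ is among the last $n-1$ positions of an active round. If the round is not final, then $t$ is a copy. If it is final, then $t-1$ is not a copy. For (R3), the hypothesis implies that $t-p$ starts a final round, and the conclusion follows.

It remains to check (R4). Suppose that $x_{[t-1,t+p-1]}\in W(\gamma,\varphi)$. A final round contains no $\bA$, and an $\bA$ in any other active round is followed by a $\bT$ within $p-1$ positions. So $t$ is inactive, and since the word contains no $\bT$, all of $[t,t+p-1]$ is inactive. Also $c_{t-1}=1$, because $t-1$ is either inactive with $x_{t-1}\in D$ or the last position of an active round. Hence $[t,t+p-1]$ is an inactive round with letter $\gamma$ and flag $\varphi$.

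If $\bA^{\gamma'}\bG$ follows, then these positions are inactive too. The $\bG$ is then the flag of an adjacent round with letter $\gamma'$, so $(\gamma,\varphi)$ does not force $\gamma'$. Finally, suppose that some inactive round has letter $\$$ and flag $\bC$, and take the leftmost one. A round with flag $\bC$ and a letter other than $\#$ directly follows an inactive round with flag $\bC$. Moving left, we therefore reach a round with letter $\#$ and flag $\bC$, without meeting another $\$$. That round directly follows an inactive round with letter $\#$. We have found a segment with no active round, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:miss}
Let $u$ be a solution. There are no $x\in\Sigma^{\mathbb Z}$ and interval $J$ such that the rules hold throughout $J$ and $\lambda(x)_J=1\,\rho(\#\#u\#)$.
\end{lemma}
\begin{proof}
Suppose otherwise. Write $\#\#u\#=\gamma_1\cdots\gamma_r$, and let \emph{round $h$} be the interval $[t_h,t_h+p-1]$ on which $\rho(\gamma_h)$ appears. Call it \emph{plain} if $t_h$ is plain and $x_{t_h}=\bA$, and \emph{marked} if $t_h$ is a legal mark with letter $\gamma_h$. We make three observations.

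\emph{(a) Every round is plain or marked.} If round $h$ is not plain, then a legal mark covers $t_h$. This mark is $t_h$ itself, since $\lambda_{t_h-1}=1$. Let $\gamma$ be its letter. The position $t_h+\gamma$ is not plain. It is not covered by a later mark, since a header has only one $\bT$ and $\gamma<s$. It is not covered by an earlier mark, which would also cover $t_h-1$. So exactly $\gamma$ zeros start at $t_h$, and $\gamma=\gamma_h$.

\emph{(b) If round $h<r$ is marked with layer $i$ and state $q\ne\err$, then round $h+1$ is marked with layer $i+1$, through a transition that starts in $q$.} By (R1), any mark in round $h$ has level $0$. It therefore lies in the header, so it is $t_h$. No position of the round is plain. By (L2) and repeated use of (R2), the positions $t_h+s+1,\dots,t_h+p-1$ are copies. By (L1), the bases before $t_h$ end with $v_{i-1}$, so the round reads $\langle\gamma_h,q\rangle v_i$. Its second base is $\bC$, so (R3) shows that $t_{h+1}$ is not plain. Thus round $h+1$ is marked. The claim follows from (L1), because headers are distinct and so are addresses.

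\emph{(c) If round $h<r$ is plain, then $x_{[t_h-1,t_h+p-1]}\in W(\gamma_h,\varphi)$ for some flag $\varphi$, and round $h+1$ is plain or marked with layer $1$.} The second part follows from (L1), since $x_{t_h}=\bA$. In either case round $h$ contains no $\bT$. All its positions are therefore plain, and its bases lie in $\bA^{\gamma_h}D^{p-\gamma_h}$. The base $x_{t_h-1}$ is not $\bT$, because $t_h$ is plain. If $t_h-1$ is plain, this base is not $\bA$ because its level is $1$. If $t_h-1$ is not plain, then $x_{t_h-p}=\bT$, and the base is not $\bA$ by (R3).

Now recall that $\gamma_1=\gamma_2=\gamma_3=\#$. Suppose that round $1$ or round $2$ were marked. Its layer would be $1$ by (C1), and its state would not be $\err$, since $\#$ is a factor of $u$. By (b), the next round would read $\#$ in layer $2$, contrary to (C1). So rounds $1$ and $2$ are plain, and round $2$ has flag $\bC$ by (c) and (R4).

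We claim that for $2\le h\le r-1$, one of the following holds:
\begin{itemize}
\item round $h$ is plain with flag $\bC$; or
\item round $h$ is marked with some layer $i$ and state $q\neq\err$, and some run on the factor $\gamma_{h-i+1}\cdots\gamma_h$ of $u$ ends in $q$.
\end{itemize}
Assume this for some $h<r-1$. If round $h+1$ is plain, then so is round $h$, by (b). The pair $(\gamma_h,\bC)$ forces $\gamma_{h+1}$, so (c) and (R4) give round $h+1$ the flag $\bC$. If round $h+1$ is marked, then it starts a run by (c) or extends one by (b). Its state is not $\err$, because no factor of $u$ is an error. This proves the claim.

For $h=r-1$ the letter is $\$$. The first alternative then contradicts (R4), and the second contradicts (C2).
\end{proof}

\section{Balancing the Mapping}\label{sec:balance}

Most windows break the rules, and we must give them levels too. We do this so that a strand that breaks the rules cannot produce a long run of ones nearby. It then cannot imitate a word $\rho(\cdot)$. At the same time we make the table exactly balanced. For $b=2^j$, a level will consist of $j$ shifted copies of one binary sequence, so we need these $j$ bits to be jointly uniform.

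\begin{lemma}\label{lem:balance}
Fix $j\ge1$, $\Gamma$ and $Q$. There is a constant $R\ge g+14$ such that, for every checker and every $n$ as in Section~\ref{sec:partial}, there is a shift-invariant map $x\mapsto y(x)\in\{0,1\}^{\mathbb Z}$ with the following properties.
\begin{enumerate}
\item If the rules hold throughout $[t-R,t+R]$, then $y_t=\lambda_t$.
\item If the rules fail at $t$, then $y_{[t-R,t+R]}$ has no factor $1^{14}$.
\item If $x$ is uniformly random, then $(y_0,y_4,\dots,y_{4(j-1)})$ is uniform on $\{0,1\}^j$.
\item The bit $y_t$ depends on a window of $n+O(1)$ bases, and can be computed from this window and the checker in space $O(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $t$ \emph{valid} if the rules hold throughout $[t-R,t+R]$, and let $\delta$ be the probability of this for a uniformly random $x$. Given all bases before a position $\tau$, the event
\[ x_\tau=\bT,\qquad x_{\tau+1}\in D\setminus\{x_{\tau-p}\},\qquad x_{\tau+2}=\bT \]
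has probability at least $1/64$, and it makes $\tau$ an illegal mark. Hence $\delta\le(63/64)^{\lfloor 2R/3\rfloor}$. Put $H=4j+14$, and choose $R\geq g+14$ so large that this bound gives
\begin{equation}\label{eq:delta}
6j\delta\le4^{-(2H+1)}.
\end{equation}

\emph{A default level.} Order the bases alphabetically. Call a triple a \emph{peak} if its middle base is at least as large as the other two. There are $1+4+9+16=30$ peaks. A word with no peak consists of at most three strict descents, then at most one weak ascent, and then at most three strict ascents. So one of any seven consecutive triples is a peak. Let $e:\Sigma^3\to\{0,1\}$ vanish exactly on the peaks and on $\bA\bC\bG$ and $\bA\bC\bT$. Then $e$ is balanced, $e(\bC\bC\bC)=0$, and $e(\bC\bG\bT)=1$. Put $e_t=e(x_{[t+1,t+3]})$ and
\[ y'_t=\begin{cases}\lambda_t&\text{if $t$ is valid,}\\ e_t&\text{otherwise.}\end{cases} \]

Call $t$ \emph{free} if it is not valid, $x_t=\bA$, and $x_{[t+1,t+H]}$ contains no $\bA$. Free positions are more than $H$ apart. We will obtain $y$ from $y'$ by flipping the bits at some free positions, so item~1 will hold. If the rules fail at $t$, then no position of $[t-R,t+R]$ is valid. Any $14$ consecutive positions there contain two zeros of $y'$ and at most one free position, so item~2 will hold as well.

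\emph{Choosing the flips.} Let $I=\{-(j-1),\dots,j-1\}$. The \emph{context} of $t$ is $(y'_{t+4i})_{i\in I}\in\{0,1\}^I$. The context of $0$, and whether $0$ is free, depend only on $x_U$, where $U=[-p-s-R-H,\ s+1+R+H]$. For $S\subseteq I$ put $\chi_S(\omega)=(-1)^{\sum_{i\in S}\omega_i}$. Let $\mathcal S$ be the family of subsets of $\{0,\dots,j-1\}$ that contain $0$, and let
\[ \mu_S=\E\,(-1)^{\sum_{i\in S}y'_{4i}}\quad(S\in\mathcal S),\qquad \alpha=\max_{S\in\mathcal S}|\mu_S|. \]
The bits $e_0,e_4,e_8,\dots$ are independent and unbiased, so $\alpha\le2j\delta$. For $\omega\in\{0,1\}^I$ define
\[ \pi(\omega)=\alpha+4^{-j}\sum_{S\in\mathcal S}\mu_S\chi_S(\omega). \]
Then $0\le\pi(\omega)\le2\alpha\le4j\delta$. Each $\mu_S$ is an integer multiple of $4^{-|U|}$, so $\pi(\omega)$ is an integer multiple of $4^{-|U|-j}$.

Consider the event that $x_0=\bA$, that $x_{[1,H]}$ contains no $\bA$, and that $e_{4i}=\omega_i$ for all $i\in I$. It depends only on $x_{[-H,H]}$. It is nonempty, because the triples involved are disjoint, avoid position $0$, and can be chosen from $\{\bC\bC\bC,\bC\bG\bT\}$. If this event occurs and none of the positions $4i$, $i\in I$, is valid, then $0$ is free with context $\omega$. By~\eqref{eq:delta},
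\[ \Pr[0\text{ is free with context }\omega]\ge4^{-(2H+1)}-2j\delta\ge4j\delta\ge\pi(\omega). \]
Extend $U$ by $j$ positions to an interval $U'$. For each $\omega$, select the lexicographically first $\pi(\omega)4^{|U'|}$ words on $U'$ for which $0$ is free with context $\omega$. Flip $y'_t$ exactly when $x_{t+U'}$ is a selected word. Thus the probability that a given position has context $\omega$ and is flipped is exactly $\pi(\omega)$.

\emph{Uniformity.} Let $S\in\mathcal S$. At most one of the positions $4i$, $i\in S$, is free. Therefore
\[ \E\,(-1)^{\sum_{i\in S}y_{4i}}=\mu_S-2\sum_{i\in S}\ \sum_{\omega\in\{0,1\}^I}\pi(\omega)\chi_{S-i}(\omega), \]
where $S-i=\{i'-i:i'\in S\}\subseteq I$. For $i>0$ the set $S-i$ has a negative element, so the inner sum vanishes by orthogonality of characters. For $i=0$ it equals $2^{2j-1}4^{-j}\mu_S=\mu_S/2$. So the expectation is zero. By shift invariance it is zero for every nonempty $S\subseteq\{0,\dots,j-1\}$, which proves item~3.

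For item~4, the window $U'$ has length $n+O(1)$. The rules and $\lambda_t$ can be evaluated in space $O(n)$ by enumerating the addresses. The numbers $\mu_S$ and the lexicographic ranks can be found by enumerating the words on $U'$ with $O(n)$-bit counters.
\end{proof}

Combining the last three lemmas gives our main construction.

\begin{theorem}\label{thm:embed}
Fix $b=2^j\ge2$, $\Gamma$ and $Q$. There are constants $n_0$ and $\kappa$ with the following property. Given a checker of length $L$ and an integer $n\ge n_0$ with $4^n>L$, one can compute in space $O(n)$ a balanced mapping $f:\Sigma^k\to\{0,\dots,b-1\}$ with $k=n+\kappa$ such that the following hold.
\begin{enumerate}
\item If there is no solution, then $C_f=1$.
\item If there is a solution of length $r$, then $C_f\le1-4^{-(r+5)k}$.
\item If there is exactly one solution and its length is $r$, then $C_f\ge1-2^{-r}$. If also $b=2$, then every binary word of length at most $r$ is a readout.
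\end{enumerate}
\end{theorem}
\begin{proof}
Take $R$ and $y$ from Lemma~\ref{lem:balance}, and let $n_0=R$. Let the level at time $t$ be the number with binary digits $y_t,y_{t+4},\dots,y_{t+4(j-1)}$. It depends on $k=n+\kappa$ consecutive bases for a constant $\kappa\ge s$, and so defines a mapping $f$. This mapping is balanced and computable in space $O(n)$ by items~3 and~4 of the lemma.

Let $Y$ be the set of all finite factors of sequences $y(x)$. A readout of length $m$ determines $m$ consecutive bits of $y$, and is determined by $m+4(j-1)$ consecutive bits. Hence $C_f=h(Y)$. For $b=2$, the set $Y$ is exactly the set of readouts.

By Lemma~\ref{lem:produce} and item~1 of Lemma~\ref{lem:balance}, $Y$ contains every word with no factor $\rho(u)$, $u$ a solution. This gives the first item. It also gives the third, by Lemma~\ref{lem:oneword} with $z=\rho(u)$, since $\lfloor rp/2\rfloor-2\ge r$.

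For the second item, let $u$ be a solution of length $r$, and suppose that $y(x)_J=\rho(\#\#\#u\#\#)$ for some $x$ and some interval $J$. Each run of zeros in this word has length at most $g$ and is followed by at least $n\ge14$ ones. So $y_{[t-R,t+R]}$ contains $1^{14}$ for every $t\in J$, and the rules hold throughout $J$. Remove the first $p-1$ and the last $p$ positions of $J$. Since $p-1\ge R$, on the remaining interval we have $\lambda=y=1\rho(\#\#u\#)$. This contradicts Lemma~\ref{lem:miss}. Hence $Y$ misses a word of length $\ell=(r+5)p\le(r+5)k$, and Lemma~\ref{lem:oneword} gives $C_f\le1-2^{-\ell}/\ell\le 1-4^{-\ell}$.
\end{proof}

\section{Lower Bounds for Computing the Capacity}

\subsection{Size of the Transfer Matrix}\label{sec:degree}

One could hope to speed up Algorithm~1 of~\cite{HCW} by pruning its automaton, or by finding a much smaller matrix with the same spectral radius. Our first lower bound limits all such methods, because it is a statement about the number $C_f$ itself.

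\begin{theorem}\label{thm:degree}
Fix a power of two $b\ge2$. There is $c>0$ such that for every sufficiently large $k$ there is a balanced mapping $f:\Sigma^k\to\{0,\dots,b-1\}$ with the following properties.
\begin{enumerate}
\item $0<1-C_f\le2^{-2^{c4^k}}$.
\item The degree of $2^{C_f}$ over $\mathbb Q$ is at least $2^{c4^k}$.
\item If $b=2$, then every binary word of length at most $2^{c4^k}$ is a readout, but some longer word is not.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M$ be a deterministic machine that counts in binary between its endmarkers and accepts on overflow. Take $\Gamma$ and $Q$ from Lemma~\ref{lem:checker} and $\kappa$ from Theorem~\ref{thm:embed}. Put $n=k-\kappa$, and use the all-zero input of length $m=4^n-4$, endmarkers included. The checker has length $4^n-1$. It has exactly one solution, whose length is $r\ge2^{m-2}$.

Theorem~\ref{thm:embed} gives a balanced $f$ with $0<1-C_f\le2^{-r}$. Lemma~\ref{lem:upper} then gives $6^{-d(f)}\le2^{-r}$, so $d(f)\ge r/3$. For $b=2$, all words of length at most $r$ are readouts, and some word is not because $C_f<1$. Finally, with $c=4^{-\kappa}/2$ we have $r/3\ge2^{c4^k}$ for large $k$.
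\end{proof}

By Lemma~\ref{lem:upper}, each item is optimal up to the value of $c$. For this mapping, the simplified denominator of the generating function in Algorithm~1 has degree at least $2^{c4^k}$, since it vanishes at $2^{-C_f}$. Every rational matrix with eigenvalue $2^{C_f}$ has at least that order.

\begin{remark}
For $b=2$, item~3 says that this channel has the same readouts as a channel of capacity $1$ on all strands of length up to $2^{c4^k}$. So the block rates $C_f(\ell)$ of \cite[Section 5.1]{HCW} show no sign of the loss in capacity until $\ell$ is doubly exponential in $k$.
\end{remark}

\subsection{Complexity of Arbitrary Algorithms}\label{sec:hard}

An algorithm need not produce a polynomial or a matrix, so we now ask for a single bit of information. Let $\Below_b$ be the problem of deciding, from the table of a balanced mapping $f$ with $b$ levels, whether $C_f<1$. By Lemma~\ref{lem:oneword}, $\Below_2$ asks whether some binary word is not a readout.

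\begin{theorem}\label{thm:hard}
Fix a power of two $b\ge2$. Every language in $\NSPACE(m)$ has a logarithmic-space reduction to $\Below_b$ that sends inputs of length $m$ to tables with $4^k=\Theta(m)$ entries. The problem $\Below_b$ is PSPACE-complete and can be solved in time $2^{O(4^k)}$. The problem $\Below_2$ can be solved in nondeterministic space $O(4^k)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:checker} to a linear bounded automaton for the language. Then apply Theorem~\ref{thm:embed} with the least $n\ge n_0$ such that $4^n>m+3$. The table has $\Theta(m)$ entries, and $C_f<1$ exactly when the input is accepted. By padding, $\NSPACE(m)$ contains a PSPACE-complete language, so $\Below_b$ is PSPACE-hard.

For the upper bounds we use two standard facts. First, a nonnegative matrix $B$ has spectral radius less than $2$ if and only if all leading principal minors of $2\,\mathrm{Id}-B$ are positive~\cite[Chapter 6]{BP}. Second, the determinant of an integer matrix of order $d$ with bounded entries can be computed in time polynomial in $d$, and also in space $O(\log^2d)$~\cite{Berkowitz,Borodin}. The matrix $B_f$ of Lemma~\ref{lem:upper} has order less than $2^{N/4}$. Its entries are at most $b$, and each can be computed in time polynomial in $N$. So we can test $C_f<1$ in time $2^{O(N)}$, and also in space polynomial in $N$. For $b=2$, we may instead guess a missing word one bit at a time, storing only the current subset of $(k-1)$-mers.
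\end{proof}

Because the reduction has linear size, it gives bounds in terms of $4^k$ itself.

\begin{corollary}
Fix a power of two $b\ge2$.
\begin{enumerate}
\item No algorithm, even a nondeterministic one, solves $\Below_b$ in space $o(4^k)$.
\item If $\Below_b$ can be solved in time $2^{o(4^k)}$, then every language in $\NSPACE(m)$ can be decided in time $2^{o(m)}$. For $b=2$ the converse also holds.
\item For every $\eta>0$, it is NP-hard to approximate the capacity of a balanced table with $N$ entries to within an additive error of $2^{-N^\eta}$.
\end{enumerate}
\end{corollary}
\begin{proof}
By the nondeterministic space hierarchy theorem (see~\cite{Immerman}), some language in $\NSPACE(m)$ cannot be recognized in nondeterministic space $o(m)$. Composing its reduction from Theorem~\ref{thm:hard} with an algorithm that uses space $o(4^k)$ would contradict this. The second item is immediate from Theorem~\ref{thm:hard}.

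For the third item, take a linear bounded automaton that recognizes satisfiable formulas in polynomial time. Every solution of its checker has length at most some $r=m^{O(1)}$. In Theorem~\ref{thm:embed}, choose $n=O(\log m)$ large enough that $2(r+5)k+1<N^\eta$. An unsatisfiable formula then gives $C_f=1$, and a satisfiable one gives $C_f<1-2\cdot2^{-N^\eta}$.
\end{proof}

\section{Conclusion}

We have shown that a balanced nanopore channel with a fixed number of levels can encode a computation whose memory is proportional to its whole table. As a result, comparing the capacity with $1$ is PSPACE-complete, and the transfer matrix of~\cite{HCW} has the optimal worst-case size up to the constant in the exponent. Two questions remain. First, our constant $c$ is very small, while the upper bound has constant $1/4$. Can the degree of $2^{C_f}$ be as large as $2^{(1-o(1))4^{k-1}}$? Second, our tables are sensitive to single bases in a way that physical pores are unlikely to be. It would be interesting to know whether the problem stays hard when $f$ is a quantized sum of contributions from the $k$ positions.

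\end{document}
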